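# The Exact Limit of Mixed-Frequency Forecasting When Factors Are Weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-MIDAS forecasts rely on factors estimated from a high-frequency panel, and their theory assumes that these factors can be recovered consistently. We determine the best attainable forecast without that assumption. In a factor model with Gaussian idiosyncratic errors, the minimax mean squared forecast error converges to the error of a small filtering problem, whose noise covariance is given by an explicit matrix recursion. The formula allows any fixed number of factors, general linear dynamics and predictor-specific lags. It covers mixtures of pervasive, weak and extremely weak factors. A supervised algorithm attains the limit in almost linear time, without knowing the number of factors, their strengths, their dynamics or the MIDAS weights. When the target is sampled rarely, we obtain a sharp threshold for the panel to have any forecasting value. It can lie arbitrarily far below the threshold for principal components.

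*J.E.L. Codes:* C38, C53, C55.

## 1 Introduction

Mixed-data sampling (MIDAS) regressions link a low-frequency target to high-frequency predictors (Ghysels et al., 2007). When the predictors are many, they are usually replaced by a few principal components (Marcellino and Schumacher, 2010).

This step is unreliable when factors are weak. Let $\lambda$ be the sum of a factor's squared loadings, $N$ the number of predictors and $n$ the number of high-frequency dates. The standard theory of principal component analysis (PCA) requires $\lambda\to\infty$ and $N/(n\lambda)\to0$ (Bai and Ng, 2023). With white errors, proportional $N$ and $n$, and $n\lambda^2/N<1$, the leading components are asymptotically orthogonal to the factor (Paul, 2007; Onatski, 2012).

One remedy is to let the target supervise the extraction. Huang et al. (2022) scale the predictors by their predictive slopes, and Giglio et al. (2023) select among them. Hounyo and Li (2026) combine both steps in a MIDAS regression and give each predictor its own lag polynomial. They assume that the factors are pervasive on some subset of the panel, and they leave open the case of bounded $\lambda$.

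Their work raises a question that no analysis of a single estimator can settle. A mixed-frequency forecaster can learn about the loadings from the target, from comovement at the high frequency, and from leads and lags. How accurate is the best forecast that uses all three?

We answer this question exactly. Let $\Lambda$ be the diagonal matrix of factor strengths. For forecasting, the whole panel is worth as much as direct observation of the factors with a measurement error of covariance $\Omega$, where

$$
\Omega=\Lambda^{-1}+\frac Nn\,\Lambda^{-1}\,\Psi(\Omega)^{-1}\,\Lambda^{-1}. \tag{1}
$$

Here $\Psi(\Omega)$ is the $R^2$ matrix of the factors given the target and those noisy observations, at all leads and lags. The first term is the error that remains when the loadings are known. The second is the price of learning them.

Theorem 1 shows that no forecast improves on this benchmark uniformly over the loadings. Theorem 2 shows that one algorithm attains it for every loading matrix. Theorem 3 derives the resulting threshold for forecastability. Proposition 1 gives panels in which all factor strengths are arbitrarily small, PCA recovers nothing, and the optimal forecast is almost as good as with observed factors.

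Serial dependence is known to help with weak factors. Li et al. (2017) find the detection threshold of a lagged autocovariance matrix. Lyu and Yuan (2025) and Qiao et al. (2025) analyze temporally weighted estimators, and Gersing et al. (2023) show that lagged loadings generate weak factors. These papers concern particular estimators or representations, rather than the best possible forecast.

Equations of type (1) originate in low-rank matrix estimation (Lesieur et al., 2017; Miolane, 2017; Reeves, 2020), including its semi-supervised version (Lelarge and Miolane, 2019). The closest results are the optimally weighted PCA of Hong et al. (2023) and the rank-one limits under known noise covariances of Zhang and Mondelli (2024). With one factor and no target, (1) is a frequency-domain counterpart of their equations. That literature works with proportional dimensions and signals of a single order of magnitude. We treat out-of-sample forecasting with interacting dynamic factors of different orders, allow $N/n$ to tend to zero or infinity, and attain the limit with the model unknown.

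Section 2 describes the model and the algorithm. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Methodology

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbol $\preceq$ is the positive semidefinite order, and $\mathbb P_{\mathcal U}$ is the projection on $\mathcal U$. The covariance of a random matrix is that of its vectorization. We put $\operatorname{mmse}(M\mid\mathcal G)=\mathbb E\|M-\mathbb E[M\mid\mathcal G]\|_F^2$ and denote mutual information by $I(\cdot\,;\cdot)$. The constants $c,C$ may depend on the fixed features of the model.

### 2.2 Model Setup

There are $T$ low-frequency periods with $m$ dates each, so $n=mT$. The target $y_t$ is observed at date $mt$. The $N$ predictors satisfy

$$
x_\tau=Bf_\tau+e_\tau,\qquad \tau=1,\dots,n,
$$

with $K$ latent factors and an unknown loading matrix $B$. We forecast $y_{T+h}$ from $x_1,\dots,x_n$ and $y_1,\dots,y_T$. The integers $K$, $m$ and $h\ge1$ are fixed, and $T\to\infty$.

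No particular equation is imposed on the target. It may follow a stable autoregressive factor-MIDAS regression with arbitrary weights, and some factors may be irrelevant to it. If each predictor loads on common shocks through its own lag polynomial of bounded order, then $f_\tau$ stacks the lagged shocks.

### 2.3 Assumptions

**Assumption 1.** The vector $(f_{m(t-1)+1}',\dots,f_{mt}',y_t)'$ equals $\sum_{j\ge0}C_j\upsilon_{t-j}$, where $\sum_j j\|C_j\|<\infty$ and the $\upsilon_t$ are i.i.d. with mean zero and finite fourth moments. Its law does not depend on $T$.

The spectral density may be singular, as it is when $f_\tau$ contains lags.

**Assumption 2.** The errors are independent of $(\upsilon_t)$. They follow a stationary causal autoregression $\phi(L)e_\tau=\varepsilon_\tau$, where $\phi$ is a scalar polynomial of degree $q$ and the $\varepsilon_\tau$ are i.i.d. $\mathcal N(0,I_N)$.

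The forecaster need not know $\phi$ or $q$. A known cross-sectional covariance can be removed by whitening. Write $g_\tau=\phi(L)f_\tau$.

**Assumption 3.** The factors are normalized by $m^{-1}\sum_{\tau=1}^m\mathbb E g_\tau g_\tau'=I_K$. We have $N\ge K$ and $\log N=o(\sqrt T)$. The strengths $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ may depend on $T$, and

$$
\Lambda^{-1}\to D_0,\qquad \sqrt{N/n}\;\Lambda^{-1}\to D_1
$$

for finite matrices $D_0,D_1$. The loadings lie in

$$
\mathcal B_T=\{B:\ \|\Lambda^{-1/2}B'B\Lambda^{-1/2}-I_K\|\le T^{-1/4}\}.
$$

Each strength may thus have any order from $\max(1,\sqrt{N/n})$ upward. No pervasive subset or eigenvalue separation is required. We call factor $j$ *resolved* if the $j$th diagonal entries of $D_0$ and $D_1$ both vanish, and *marginal* otherwise.

### 2.4 Algorithm and Implementation

Let $T_0=\lfloor\sqrt T\rfloor$. The first $T-2T_0$ periods form the training sample, with $n_1$ dates and $n_1\times N$ predictor matrix $X_1$. The last $T_0$ periods form the regression sample. Let $\mathbf y\in\mathbb R^{n_1}$ equal $y_t$ at date $mt$ and zero elsewhere.

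For a subspace $\mathcal W\subseteq\mathbb R^{n_1}$, let $\mathcal L_p\mathcal W$ be the span of two kinds of vectors:

- any $w\in\mathcal W$, shifted by at most $p$ dates in either direction with zero padding, and then set to zero outside one residue class modulo $m$;
- the first $p$ and the last $p$ coordinate vectors.

Then $\mathcal W\subseteq\mathcal L_p\mathcal W$ and $\mathcal L_a\mathcal L_b\mathcal W\subseteq\mathcal L_{a+b}\mathcal W$.

**Algorithm 1 (Iterated Supervised Learning).** Set $p=\lceil\sqrt{\log T}\,\rceil$, $\mathcal U_0=\{0\}$ and $\mathcal V_0=\{0\}$.

*S1. Supervision.* For $k=1,\dots,p$, compute

$$
\mathcal U_k=\mathcal L_p\big(\operatorname{span}(\mathbf y)+\mathcal U_{k-1}+X_1\mathcal V_{k-1}\big),\qquad \mathcal V_k=X_1'\,\mathcal U_k .
$$

*S2. Indices.* Choose a basis $W$ of $\mathcal V_p$ such that $W'x_\tau$ has identity second-moment matrix over the regression sample.

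*S3. Prediction.* Within the regression sample, regress $y_{t+h}$ on $y_{t-j}$ and $W'x_{mt-j}$ for $0\le j\le p$. Minimize the mean squared residual plus $p^{-1}$ times the squared norm of the coefficients. Output the fitted value at $t=T$, truncated to $[-\log T,\log T]$.

The first round computes the covariances of the predictors with the target at each lag, as supervised scaling does. In later rounds, the leads and lags of the resulting indices act as new targets, observed at every date. Without $\mathcal L_p$, step S1 would generate the Krylov space of partial least squares (Helland, 1988).

All subspaces have dimension at most $d=(Cp)^p=T^{o(1)}$, so the algorithm takes $NT^{1+o(1)}$ arithmetic operations. Its tuning is chosen for the asymptotic theory.

## 3 Asymptotic Theory

### 3.1 The Limiting Forecast Error

For $\Omega\succeq0$, consider the *small model* in which one observes the target and

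$$
z_\tau=g_\tau+\Omega^{1/2}w_\tau ,
$$

where the $w_\tau$ are i.i.d. $\mathcal N(0,I_K)$ and independent of everything else. Let $\mathcal R(\Omega)$ be the mean squared error of the best linear forecast of $y_h$ from $(y_t)_{t\le0}$ and $(z_\tau)_{\tau\le0}$. Let $\hat g_\tau$ be the linear projection of $g_\tau$ on all past and future values of $y$ and $z$, and put

$$
\Psi(\Omega)=\frac1m\sum_{\tau=1}^m\mathbb E\,\hat g_\tau\hat g_\tau'.
$$

In a state-space model, the Kalman filter gives $\mathcal R$ and the Kalman smoother gives $\Psi$. The function $\mathcal R$ is increasing, $\Psi$ is decreasing, and $(I+\Omega)^{-1}\preceq\Psi(\Omega)\preceq I$. The recursion

$$
\Omega_0=0,\qquad \Omega_{k+1}=D_0+D_1\Psi(\Omega_k)^{-1}D_1 \tag{2}
$$

is therefore well defined and increasing. We define

$$
\mathcal R^*=\lim_{k\to\infty}\mathcal R(\Omega_k).
$$

This is the precise meaning of (1). It allows $\Omega_k$ to diverge in directions that cannot be learned.

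### 3.2 Optimality in Prediction

**Theorem 1.** *Suppose that Assumptions 1–3 hold and the $\upsilon_t$ are Gaussian. Then every forecast $\hat y_{T+h}$, even one that knows the whole model except $B$, satisfies*

$$
\liminf_{T\to\infty}\ \sup_{B\in\mathcal B_T}\mathbb E(y_{T+h}-\hat y_{T+h})^2\ge\mathcal R^* .
$$

**Theorem 2.** *Under Assumptions 1–3, the forecast of Algorithm 1 satisfies*

$$
\limsup_{T\to\infty}\ \sup_{B\in\mathcal B_T}\mathbb E(y_{T+h}-\hat y_{T+h})^2\le\mathcal R^* .
$$

In the Gaussian model, $\mathcal R^*$ is therefore the exact asymptotic minimax error. Ignorance of the dynamics, the strengths and the MIDAS weights costs nothing in the limit, and unlimited computation gains nothing. Theorem 1 applies to screening, boosting and every other nonlinear method. Such methods may do better on special loadings, such as sparse ones, but not on all of $\mathcal B_T$.

If $\min_j\lambda_j\to\infty$ and $n\min_j\lambda_j^2/N\to\infty$, then $\mathcal R^*=\mathcal R(0)$. In that case Algorithm 1 matches the best linear forecast with observed factors, even if $N/(n\lambda_j)\to\infty$.

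### 3.3 The Threshold for Forecastability

The target enters $\Psi$ only once every $m$ dates. As it becomes rarer, the panel must supply its own supervision, and a threshold appears.

Suppose that $g_\tau$ is stationary at the high frequency, with bounded spectral density $\Sigma(\omega)$. Write $\int$ for the average over $\omega\in[-\pi,\pi]$, and normalize by $\int\Sigma=I$. Assume $D_1\succ0$ and put $\Gamma(\omega)=D_1^{-1/2}\Sigma(\omega)D_1^{-1/2}$. Let $\varrho$ be the largest eigenvalue of the self-adjoint map

$$
\mathcal T(M)=\int\Gamma(\omega)\,M\,\Gamma(\omega)
$$

on real symmetric matrices. Let $\mathcal R_y$ be the error of the best linear forecast from the target's own past.

**Theorem 3.** *Hold $\Sigma$, $D_0$ and $D_1$ fixed and let $m\to\infty$.*

*(i) If $\varrho\le1$, then $\mathcal R_y-\mathcal R^*\to0$ uniformly over unit-variance targets.*

*(ii) If $\varrho>1$, there are unit-variance factor-MIDAS targets for which $\liminf(\mathcal R_y-\mathcal R^*)>0$.*

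### 3.4 Comparison with Principal Components

Take white errors in this subsection. For one white-noise factor and no target, $\Psi(\Omega)=1/(1+\Omega)$. Above the threshold, (1) then gives

$$
\frac1{\lambda\Omega}=\frac{1-N/(n\lambda^2)}{1+N/(n\lambda)},
$$

which is the squared cosine attained by PCA (Paul, 2007).

With dynamics, PCA is no longer optimal. Its threshold depends on $n\max_j\lambda_j^2/N$, and taking $M$ to be a coordinate projection shows that $\varrho$ is at least the limit of this quantity. Three cases illustrate the gap.

*Persistence.* For one AR(1) factor with coefficient $a$,

$$
\varrho=\frac{1+a^2}{1-a^2}\,\lim\frac{n\lambda^2}{N}.
$$

At $a=0.9$, the critical strength is about one third of that for PCA.

*Links to stronger factors.* A resolved factor is observed exactly in the small model. Suppose there is one marginal factor, correlated with some lead or lag of a resolved one. Then $\Psi(\Omega_k)$ stays bounded below and $\Omega_k$ stays bounded, whatever the size of $D_1$. Such a factor has no threshold.

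*Predictor-specific lags.* Here the gain can be almost complete.

**Proposition 1.** *Let $u_\tau$ be i.i.d. $\mathcal N(0,1)$, $f_\tau=(u_\tau,\dots,u_{\tau-J+1})'$, $\Lambda=\ell I_J$ and $N/n\to1$. Let $h=1$ and*

$$
y_{t+1}=J^{-1/2}\sum_{j=0}^{J-1}u_{mt-j}+\epsilon_{t+1},
$$

*where $\epsilon_t$ is independent Gaussian white noise. If $J\ell^2>1$, then for every $m$,*

$$
\mathcal R^*-\operatorname{Var}(\epsilon_t)\le\kappa\log(1+1/\kappa),\qquad \kappa=\frac{1+\ell}{J\ell^2-1}.
$$

For $\ell<1$, every factor lies below the PCA threshold. Yet with $J=63$ daily lags and $\ell=1/2$, the optimal forecast captures more than three quarters of the predictable variance. With $\ell=J^{-1/4}$ and $J\to\infty$, all strengths tend to zero and so does the excess error.

## 4 Conclusion

Recursion (2) reduces mixed-frequency forecasting with weak factors to a filtering problem of dimension $K$. It gives the exact minimax error, which iterated supervision attains without knowledge of the model. It also shows that the eigenvalues of the predictors' covariance matrix do not determine whether a factor is useful for forecasting.

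The results assume Gaussian errors with common serial dependence and known cross-sectional covariance. Extending the exact limit to unknown cross-sectional dependence remains open. We have not studied finite-sample performance, and a practical version of the algorithm would need to prune its subspaces.

## Appendix A: Mathematical Proofs

Let $\Phi$ be the lower-triangular matrix that whitens consecutive values of the autoregression. Its rows beyond the $q$th apply $\phi(L)$, and its first $q$ rows involve only the first $q$ dates. If $X$ has rows $x_\tau'$, then

$$
\tilde X=\Phi X=FB'+E .
$$

Here $E$ has i.i.d. standard normal entries, and row $\tau$ of $F$ is $g_\tau'$ for $\tau>q$. We have $\operatorname{Cov}(F)\preceq CI$ and $\mathbb E F'F/n\to I$.

### A.1 Proof of Theorem 1

It suffices to prove the bound $\mathcal R(\Omega_k)$ for each $k$, along subsequences on which $N/n$ converges in $[0,\infty]$.

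**Step 1: Reductions.** The matrix $\Omega_k$ vanishes on the rows and columns of the resolved factors. By the normalization in Assumption 3, $\Psi(\Omega_k)$ is then block diagonal, with an identity block for those factors. So the marginal blocks satisfy (2) by themselves.

Reveal the resolved factors and their loadings, and subtract their contribution from the panel. Let $Y$ collect these factors and the observed targets. From now on, all matrices refer to the marginal block. If that block is empty, the bound is immediate.

Let $\zeta$ be jointly Gaussian with $(F,Y)$, with bounded variance. Write

$$
F=\mathbb E[F\mid Y]+H_u,\qquad \zeta=\mathbb E[\zeta\mid Y]+b'u,
$$

where $u$ is standard normal and independent of $Y$. The map $a\mapsto H_a$ is linear, with $\|H_a\|_F\le C|a|$. For $A\succeq0$ and independent standard Gaussian noise $W$, the Gaussian posterior formula gives

$$
v_\zeta(A):=\operatorname{Var}(\zeta\mid Y,\,FA^{1/2}+W)=\max_{|a|=1}\frac{(b'a)^2}{1+\operatorname{tr}(H_aAH_a')}. \tag{A1}
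$$

Hence $v_\zeta$ is decreasing and Lipschitz, uniformly in $T$ and $\zeta$.

For $A=\Omega^{-1}$, the observations in (A1) can be computed from those of the small model up to date $n$: apply $\phi(L)^{-1}$ and then $\Phi$. So $v_\zeta(\Omega^{-1})$ is at least the corresponding error in the small model.

If $N/n\to0$, then $D_1=0$ and $\Omega_k=D_0$ for $k\ge1$. Fix any $B$ with $B'B=\Lambda$ and reveal it. The error is at least $v_{y_{T+h}}(\Lambda)\ge\mathcal R(D_0)-o(1)$, as required.

We may therefore assume $N\ge cn$. Then $D_1\succ0$ and $\|\Lambda\|^2\le CN/n$.

Draw the rows $\beta_i$ of the loading matrix independently from $\mathcal N(0,\Lambda/N)$, doing the same for the resolved columns. The event $\mathcal A=\{B\in\mathcal B_T\}$ has probability tending to one. Let $\pi$ be its posterior probability. Learning $1_{\mathcal A}$ lowers the Bayes risk by at most

$$
2\mathbb E[y_{T+h}^2(1-\pi)]+2\mathbb E[y_{T+h}^21_{\mathcal A^c}]=o(1),
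$$

and $\mathcal A^c$ contributes $o(1)$ to the remaining risk. It is thus enough to bound the Bayes risk under this prior.

Finally, put $\delta=T^{-1/4}$. Draw $s_1$ and $s_2$ independently and uniformly from $[0,\delta n]$ and $[0,\delta]$. Reveal them, together with

$$
Z^B=\sqrt{s_1}\,B+W_1,\qquad Z^F=\sqrt{s_2}\,F+W_2,
$$

where $W_1,W_2$ are independent standard Gaussian matrices. Let $\mathcal D$ denote all the information now available, and let $\hat B,\hat F$ be the posterior means. Define

$$
\bar A=\mathbb E\hat B'\hat B,\qquad \bar\Psi=\mathbb E\hat F'\hat F/n .
$$

**Step 2: Knowledge of the factors limits knowledge of the loadings.** Fix $i$ and a vector $a$ with $Na'\Lambda^{-1}a=1$. Write $\beta_i=\beta^\perp+\eta a$, where $\eta$ is standard normal and independent of $\beta^\perp$.

Let $\mathcal G$ be generated by $\beta^\perp$ and all of $\mathcal D$ except column $i$ of $\tilde X$ and row $i$ of $Z^B$. The omitted column equals $F\beta_i$ plus noise. The omitted row observes $\eta$ with precision at most $\delta n|a|^2$. Since $\beta^\perp$ is independent of $F$ and the rest of $\mathcal G$,

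$$
\mathbb E\,\big|\mathbb E[F\mid\mathcal G]\,a\big|^2\le n\,a'\bar\Psi a .
$$

Apply Lemma 2 with $M=F$. By Lemma 1(i), applied to $s_2$, its error term satisfies

$$
\Delta\le\delta^{-1}\,\mathbb E|\beta_i|^4\;\mathbb E\|F\|_F^2\le C/(\delta N).
$$

For every $v$, it follows that

$$
\operatorname{mmse}(v'\beta_i\mid\mathcal D)\ge e^{-C/(\delta N)}\,\frac{(v'a)^2}{a'\{N\Lambda^{-1}+n(\bar\Psi+\delta I)\}a}.
$$

Maximize over $a$ and sum over $i$. This gives

$$
\Lambda-\bar A\succeq e^{-C/(\delta N)}\Big\{\Lambda^{-1}+\frac nN(\bar\Psi+\delta I)\Big\}^{-1}.
$$

Since $\|\Lambda\|/(\delta N)\to0$, the Woodbury identity yields

$$
\bar A\preceq\Big\{\Lambda^{-1}+\frac Nn\Lambda^{-1}(\bar\Psi+\delta I)^{-1}\Lambda^{-1}\Big\}^{-1}+o(1)I. \tag{A2}
$$

**Step 3: Knowledge of the loadings limits knowledge of the factors.** We show that

$$
\operatorname{mmse}(\zeta\mid\mathcal D)\ge v_\zeta(\bar A)-o(1), \tag{A3}
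$$

uniformly over linear functions $\zeta$ of the factors and targets with bounded variance.

Let $a$ attain the maximum in (A1) for $A=\bar A$. Put $\eta=a'u$ and $u^\perp=u-\eta a$. Choose an orthogonal matrix $(P,P_\perp)$ such that $P$ has $K$ columns whose span contains the columns of $H_a$. Then $P_\perp'F$ does not depend on $\eta$. Define

$$
\mathcal H=\sigma(Y,s_2,P_\perp'\tilde X,P_\perp'Z^F),\qquad \chi=(P'H_{u^\perp},\,b'u^\perp),
$$

and let $\mathcal G$ be generated by $\mathcal H$, $\chi$, $s_1$ and $Z^B$.

The variable $\eta$ is independent of $(\mathcal G,B)$. Both $\zeta-\eta\,b'a$ and $F'P-\eta H_a'P$ are $\mathcal G$-measurable. The remaining data are

$$
\tilde X'P=BF'P+E'P
$$

and $P'Z^F$. The latter observes $\eta$ with precision at most $C\delta$. Lemma 2 with $M=B$ gives

$$
\operatorname{mmse}(\zeta\mid\mathcal D)\ge\frac{e^{-\Delta}(b'a)^2}{1+C\delta+\operatorname{tr}(H_aA_{\mathcal G}H_a')},\qquad A_{\mathcal G}=\mathbb E\big[\mathbb E[B\mid\mathcal G]'\,\mathbb E[B\mid\mathcal G]\big].
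$$

It remains to show that $A_{\mathcal G}\preceq\bar A+o(1)I$ and $\Delta\to0$.

The vector $\chi$ has dimension at most $K^2+1$ and is independent of $(B,Y,s_2)$. Given these three, $\mathcal H$ is a linear Gaussian observation of $u$ with information matrix at most $C(1+\|B\|^2)I$. Hence $I(\chi;B\mid\mathcal H)\le C\log N$. Apart from $\chi$, the generators of $\mathcal G$ belong to $\mathcal D$. Lemma 1(ii) therefore gives

$$
A_{\mathcal G}\preceq\bar A+\frac{C\log N}{\delta n}\,I .
$$

To bound $\Delta$, apply Lemma 1(i) to $s_1$ with weight $\|F'P\|^4$. By Jensen's inequality, we may add $u$ to the conditioning variables on its right side. The matrix $F$ is then known, and each $\beta_i$ is observed with information at most $F'F+\delta nI$. Given $(u,Y)$, the expected squared norm of the posterior mean of $B$ is at most

$$
N^{-1}\operatorname{tr}\{\Lambda(F'F+\delta nI)\Lambda\}\le C(1+\|F\|_F^2/n).
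$$

All moments of $\|F'P\|$ and $\|F\|_F^2/n$ are bounded. Thus $\Delta\le C/(\delta n)$, which proves (A3).

**Step 4: Induction.** We have $\bar\Psi\preceq\Psi(\Omega_0)+o(1)I$, because $\Psi(0)=I$.

Suppose that $\bar\Psi\preceq\Psi(\Omega_k)+o(1)I$. Then (A2) gives $\bar A\preceq\Omega_{k+1}^{-1}+o(1)I$. Apply (A3) to $\zeta=v'g_\tau$ for unit vectors $v$, and average over $\tau$. By the comparison following (A1),

$$
\bar\Psi\preceq\Psi(\Omega_{k+1})+o(1)I .
$$

Both bounds therefore hold for every $k$. Applying (A3) to $\zeta=y_{T+h}$ bounds the Bayes risk below by $\mathcal R(\Omega_{k+1})-o(1)$. ∎

### A.2 Proof of Theorem 2

In this proof $\tilde X$, $F$ and $E$ refer to the training sample. Note that $n_1/n\to1$.

**Step 1: A whitened copy of the algorithm.** Let $\mathcal U_k^\circ$ and $\mathcal V_k^\circ$, for $k\le p$, be produced by S1 with $\tilde X$ in place of $X_1$ and $\mathcal L_{p-2q}$ in place of $\mathcal L_p$. Both $\Phi$ and $\Phi'$ map any subspace $\mathcal W$ into $\mathcal L_q\mathcal W$. Induction then gives, for $k\ge1$,

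$$
\mathcal L_q\mathcal U_k^\circ\subseteq\mathcal U_k,\qquad \mathcal V_k^\circ\subseteq\mathcal V_k .
$$

Let $U_k,V_k$ be nested orthonormal bases of $\mathcal U_k^\circ,\mathcal V_k^\circ$. Lemma 3 provides standard Gaussian matrices $\xi$ and $\gamma$, with $pd$ columns each and independent of the factors and targets. For suitable column submatrices $\xi_k$ and $\gamma_k$,

$$
\operatorname{col}(BF'U_k+\xi_k)\subseteq\mathcal V_k^\circ,\qquad \operatorname{col}(FB'V_k+\gamma_k)\subseteq\mathcal U_k^\circ+\tilde X\mathcal V_k^\circ. \tag{A4}
$$

Let $\mathcal E$ be the event that both of the following hold:

- $\|\xi\|\le\sqrt N+T^{1/10}$ and $\|\mathbb P_B\xi\|\le T^{1/10}$;
- all sample cross-moments among $\mathbf y$ and the columns of $F$ and $\gamma$, at lags up to $2p$ and within each residue class, are within $T^{-1/10}$ of their population values.

There are $T^{o(1)}$ such moments, each with mean squared error $O(1/T)$. Chebyshev's inequality and the usual Gaussian norm bound give $P(\mathcal E)\to1$ uniformly in $B$.

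Let $\rho_T$ be the minimum of the population version of the criterion in S3. Here $\mathcal V_p$ is treated as fixed, and its basis is normalized by the population covariance averaged over a period. Clearly $\rho_T\le\mathbb Ey_t^2$.

Steps 2 and 3 show that $\limsup\rho_T\le\mathcal R^*$ along every sequence of loadings in $\mathcal B_T$ and outcomes in $\mathcal E$. The argument is deterministic, and we pass to subsequences freely.

**Step 2: Good indices.** The matrices

$$
\hat\Psi_k=F'\mathbb P_{\mathcal U_k^\circ}F/n
$$

increase with $k$ and have trace at most $K+o(1)$. So some $k=k_T<p$ satisfies $\|\hat\Psi_{k+1}-\hat\Psi_k\|\le C/p$. Along a subsequence, both matrices converge to a limit $\Psi_\infty$. Let $S$ be its range and $r=\dim S$.

Put $G=B'B$ and $\alpha=F'U_k+G^{-1}B'\xi_k$. The first matrix in (A4) equals

$$
M=B\alpha+(I-\mathbb P_B)\xi_k .
$$

Since $\|G^{-1}B'\xi_k\|\le CT^{1/10}$, we have $\tilde\Psi:=\alpha\alpha'/n\to\Psi_\infty$.

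Let $S_T$ be the span of the top $r$ eigenvectors of $\tilde\Psi$, so that $S_T\to S$. Let $Q_T$ be an orthonormal basis of $GS_T$, and assume $Q_T\to Q$. With $+$ denoting the pseudo-inverse, define

$$
W_T=M\alpha'(n\tilde\Psi)^{+}G^{-1}Q_T .
$$

The columns of $W_T$ lie in $\mathcal V_k^\circ$, and those of $G^{-1}Q_T$ lie in $S_T$. Direct multiplication gives $B'W_T=Q_T$ and

$$
W_T'W_T\preceq Q_T'\Big\{G^{-1}+\frac{(\sqrt N+T^{1/10})^2}{n}\,G^{-1}\tilde\Psi^+G^{-1}\Big\}Q_T .
$$

By Assumption 3, the right side converges to

$$
\Omega_Q=Q'(D_0+D_1\Psi_\infty^+D_1)Q,
$$

and the columns of $D_0Q$ and $D_1Q$ lie in $S$. We may assume that $W_T'W_T\to\tilde\Omega\preceq\Omega_Q$.

**Step 3: The indices attain $\mathcal R^*$.** By (A4), the space $\mathcal U_k^\circ+\tilde X\mathcal V_k^\circ$ contains the columns of

$$
FQ_T+\gamma_kV_k'W_T .
$$

On $\mathcal E$, the sample moments of these series, jointly with $F$ and $\mathbf y$, converge at every fixed lag to those of

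$$
\tilde z_\tau=Q'g_\tau+\tilde\Omega^{1/2}w_\tau .
$$

For large $T$, the space $\mathcal U_{k+1}^\circ$ contains any fixed finite filter of these series and $\mathbf y$, with coefficients depending on the date modulo $m$. Such filters approximate the two-sided projection of $g_\tau$ on $(y,\tilde z)$. Projection on $\mathcal U_{k+1}^\circ$ fits $F$ at least as well as any of them. Hence $\Psi_\infty$ dominates the $R^2$ matrix of $g$ given $(y,\tilde z)$.

If $v\perp S$, it follows that $v'g$ is uncorrelated with $y$ and $Q'g$ at all leads and lags. At lag zero, the normalization gives $v'Q=0$. Since $Q$ has rank $r$, its columns span $S$. Consequently $S$ is invariant under the symmetric matrices $D_0$ and $D_1$.

Recursion (2) is therefore block diagonal with respect to $S\oplus S^\perp$, and the second block does not affect $\mathcal R$. So the reduced model, with factors $Q'g$ and matrices $Q'D_0Q$ and $Q'D_1Q$, has the same $\mathcal R^*$. In that model, $Q'\Psi_\infty Q$ is positive definite and dominates $\Psi(\Omega_Q)$. Lemma 4 gives

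$$
\mathcal R(\tilde\Omega)\le\mathcal R(\Omega_Q)\le\mathcal R^* .
$$

If $r=0$, the factors are uncorrelated with the target, and the same conclusion is immediate.

Choose a finite filter of past $(y,\tilde z)$ whose error is within $\epsilon$ of $\mathcal R(\tilde\Omega)$. Apply it to $y$ and

$$
\phi(L)W_T'x_\tau=Q_T'g_\tau+W_T'\varepsilon_\tau .
$$

For large $T$ this is a candidate in the definition of $\rho_T$. Its penalty is $O(1/p)$, because $W_T'x_\tau$ has bounded variance. Thus $\limsup\rho_T\le\mathcal R^*+\epsilon$, and $\epsilon$ is arbitrary.

**Step 4: The final regression.** Form a copy of $(f,y,e)$ by replacing all innovations up to the end of the training sample with independent ones. The copy is stationary and independent of $\mathcal V_p$.

In the regression sample, this changes $f$ and $y$ by $O(T^{-1/2})$ and $e_\tau$ by $O(\sqrt N e^{-c\sqrt T})$ in $L^2$. The population-normalized basis $W^\circ$ satisfies $\|W^\circ\|+\|B'W^\circ\|\le C$. So the regressors, expressed in this basis, change by $T^{-1/2+o(1)}$ in $L^2$.

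Given the training data, each of the $T^{o(1)}$ sample second moments of the copied regressors and response has variance $O(1/T_0)$. With probability $1-O(T^{-c})$, the sample criterion and its penalty therefore have all coefficients within $T^{-1/10}$ of their population values.

The population criterion is $p^{-1}$-strongly convex. On this event, the two minimizers differ by at most $T^{-1/10+o(1)}$. The population minimizer depends only on the training data, so its conditional mean squared error on the copy is at most $\rho_T$.

Truncation makes the exceptional event contribute $o(1)$. It increases the absolute error by at most $(|y_{T+h}|-\log T)_+$, which tends to zero in $L^2$. The mean squared forecast error is thus at most $\mathbb E\rho_T+o(1)\le\mathcal R^*+o(1)$, uniformly in $B$. ∎

### A.3 Proof of Theorem 3

A superscript $0$ marks the small model without the target, for which

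$$
\Psi^0(\Omega)=\int\Sigma(\Sigma+\Omega)^{-1}\Sigma,\qquad \Omega\succ0 .
$$

Let $\bar\sigma=\sup_\omega\|\Sigma(\omega)\|$. We first show that

$$
\Psi^0(\Omega)\preceq\Psi(\Omega)\preceq\Psi^0(\Omega)+(\bar\sigma/m)I. \tag{A5}
$$

Each additional scalar regressor explains at most $\bar\sigma$ of the total residual variance of a block of factors. Over $t$ periods, smoothers with a window of $j$ periods use at most $t+2j$ target values. They therefore gain at most $(t+2j)\bar\sigma$ relative to smoothing from $z$ alone. Divide by $mt$, and let $t\to\infty$ and then $j\to\infty$. This bounds the trace of the positive semidefinite difference and proves (A5).

It follows that $\Omega_k\preceq\Omega_k^0$. It also follows that $\Omega_k\to\Omega_k^0$ for each fixed $k$ as $m\to\infty$, uniformly over targets.

Put $M_k=D_1^{-1/2}\Psi^0(\Omega_k^0)D_1^{-1/2}$ and $D=D_1^{-1/2}D_0D_1^{-1/2}$. The matrices $M_k\succ0$ decrease to a limit $M$, and

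$$
M_{k+1}=\int\Gamma\,(\Gamma+D+M_k^{-1})^{-1}\,\Gamma. \tag{A6}
$$

(i) Drop $D$ in (A6), multiply by $M_k$, take traces and let $k\to\infty$. With $\Xi=M^{1/2}\Gamma M^{1/2}$, we obtain

$$
\operatorname{tr}M^2\le\int\operatorname{tr}\{\Xi^2(I+\Xi)^{-1}\}.
$$

If $M\ne0$, then $\int\Xi\ne0$. The right side is then strictly less than $\int\operatorname{tr}\Xi^2\le\varrho\operatorname{tr}M^2$. So $\varrho\le1$ forces $M=0$, and hence $(\Omega_k^0)^{-1}\to0$.

Linear projections depend only on second moments, so (A1) applies. Letting the sample length grow there gives

$$
\mathcal R(\Omega)\ge\mathcal R_y/(1+\bar\sigma\|\Omega^{-1}\|).
$$

Since $\mathcal R(\Omega_k)\le\mathcal R^*\le\mathcal R_y\le1$, the claim follows by letting $m\to\infty$ and then $k\to\infty$.

(ii) The map $\mathcal T$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, it has a nonzero eigenvector $M^*\succeq0$ with eigenvalue $\varrho$.

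If $M_k\to0$, then (A6) gives $M_{k+1}\succeq(1-o(1))\mathcal T(M_k)$. The positive numbers $\operatorname{tr}(M^*M_k)$ would eventually increase, a contradiction. Hence $(\Omega_k^0)^{-1}$ decreases to a nonzero matrix. Let $v$ be a unit eigenvector of that limit, with eigenvalue $a>0$.

Take $y_{t+h}=(v'g_{mt}+\epsilon_{t+h})/\sqrt2$, with independent standard normal noise. For every $k$, the single observation $z_{mt}$ explains at least

$$
\tfrac12v'(I+\Omega_k)^{-1}v\ge\frac{a}{2(1+a)}
$$

of its variance.

The target's own past explains $o(1)$ as $m\to\infty$. Indeed, its covariance operator is at least $I/2$, and the square-summable autocovariances of $v'g$ enter only at nonzero multiples of $m$. ∎

### A.4 Proof of Proposition 1

When $\Omega=\sigma I$, each $u_\tau$ is observed $J$ times with independent noise of variance $\sigma$. So $\Psi(\sigma I)\succeq J(J+\sigma)^{-1}I$. The value $\sigma=J\kappa$ solves

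$$
\sigma=\ell^{-1}+\ell^{-2}(1+\sigma/J),
$$

and induction in (2) gives $\Omega_k\preceq\sigma I$ for all $k$.

At the forecast origin, the shock at lag $j$ has been observed $j+1$ times. Therefore

$$
\mathcal R^*-\operatorname{Var}(\epsilon_t)\le\frac1J\sum_{j=1}^J\frac{\sigma}{\sigma+j}\le\kappa\log(1+1/\kappa).\qquad ∎
$$

## Appendix B: Technical Lemmas and Their Proofs

We use two published identities. Let $M$ be a random vector with finite moments of all orders. Let $Z_s=\sqrt s\,M+W$, where $W$ is independent standard Gaussian noise. Then

$$
\frac{d}{ds}I(M;Z_s)=\tfrac12\operatorname{mmse}(M\mid Z_s),\qquad \frac{d}{ds}\,\mathbb E\big|\mathbb E[M\mid Z_s]\big|^2=\mathbb E\|\operatorname{Cov}(M\mid Z_s)\|_F^2 . \tag{B1}
$$

See Guo et al. (2005) and Payaró and Palomar (2009), respectively. The first lemma is a version of the perturbation argument of Montanari (2008).

**Lemma 1.** *Let $s$ be uniform on $[0,\bar s]$. Let $s$, $W$ and $(M,\mathcal H,\chi)$ be mutually independent.*

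*(i) For every $\mathcal H$-measurable weight $\vartheta\ge0$,*

$$
\mathbb E\big[\vartheta\,\|\operatorname{Cov}(M\mid\mathcal H,s,Z_s)\|_F^2\big]\le\bar s^{-1}\,\mathbb E\big[\vartheta\,|\mathbb E[M\mid\mathcal H,Z_{\bar s}]|^2\big].
$$

*(ii) We have*

$$
\operatorname{mmse}(M\mid\mathcal H,s,Z_s)-\operatorname{mmse}(M\mid\mathcal H,\chi,s,Z_s)\le2I(\chi;M\mid\mathcal H)/\bar s .
$$

*Proof.* For (i), integrate the second identity in (B1) conditionally on $\mathcal H$. For (ii), the first identity and the chain rule show that $\bar s/2$ times the difference equals

$$
I(M;Z_{\bar s}\mid\mathcal H)-I(M;Z_{\bar s}\mid\mathcal H,\chi)=I(\chi;Z_{\bar s}\mid\mathcal H)\le I(\chi;M\mid\mathcal H).\qquad ∎
$$

The next lemma shows that an uncertain matrix is hardly more informative than its posterior mean.

**Lemma 2.** *Let $\eta\sim\mathcal N(0,1)$ be independent of $(\mathcal G,M)$, where $M$ is a random matrix. Let $H=H_0+\eta H_1$, with $H_0$ measurable for $\mathcal G$ and $H_1$ fixed, and assume that all moments are finite. With independent standard Gaussian noises, put*

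$$
x_s=\sqrt s\,MH+W,\qquad o=\sqrt\pi\,\eta+W_0,
$$

*where $\pi\ge0$. Define*

$$
\Delta=\sup_{0\le s\le1}\mathbb E\big[\|H\|^4\,\|\operatorname{Cov}(M\mid\mathcal G,\eta,x_s)\|_F^2\big].
$$

*Then*

$$
\operatorname{mmse}(\eta\mid\mathcal G,x_1,o)\ge\frac{e^{-\Delta}}{1+\pi+\mathbb E\|\mathbb E[M\mid\mathcal G]H_1\|_F^2}.
$$

*Proof.* Put $\hat M=\mathbb E[M\mid\mathcal G]$ and $\nu=(M-\hat M)H$, so that $\mathbb E[\nu\mid\mathcal G,\eta]=0$. Subtract $\hat MH_0$ from $x_1$ and stack the observations as

$$
z=\eta a+(\operatorname{vec}\nu,0)+\text{noise},\qquad a=(\operatorname{vec}(\hat MH_1),\sqrt\pi).
$$

The information $I(\eta;z\mid\mathcal G)$ is at most the expected Kullback–Leibler divergence of the law of $z$ given $(\mathcal G,\eta)$ from $\mathcal N(0,I+aa')$. Insert the density of $\mathcal N(\eta a,I)$ to split this divergence into two terms.

The first term is the expected conditional divergence of $\nu+W$ from $W$. It equals $\frac12\mathbb E\|\nu\|_F^2-I(\nu;\nu+W\mid\mathcal G,\eta)$. Since $\nu$ is conditionally centered, (B1) shows that this is

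$$
\frac12\int_0^1(1-s)\,\mathbb E\|\operatorname{Cov}(\nu\mid\mathcal G,\eta,x_s)\|_F^2\,ds\le\Delta/4 .
$$

Let $C_\nu$ be the covariance of $(\operatorname{vec}\nu,0)$ given $\mathcal G$. The second term is

$$
\tfrac12\mathbb E\log(1+|a|^2)+\tfrac12\mathbb E\operatorname{tr}\big[\{(I+aa')^{-1}-I\}C_\nu\big]\le\tfrac12\log(1+\mathbb E|a|^2).
$$

The normal law maximizes entropy for a given variance. Hence $\operatorname{mmse}(\eta\mid\mathcal G,z)\ge e^{-2I(\eta;z\mid\mathcal G)}$, which proves the claim. ∎

The third lemma is the Gaussian conditioning technique of Bolthausen (2014) and Bayati and Montanari (2011). For its use with orthogonalized iterates, see Montanari and Wu (2024).

**Lemma 3.** *On an enlarged probability space, there are standard Gaussian matrices $\xi$ and $\gamma$, independent of each other and of $(f,y)$, for which (A4) holds.*

*Proof.* Condition on $(f,y)$. The whitened algorithm successively computes $E'u$ and $Ev$ for orthonormal vectors $u$ and orthonormal vectors $v$. Each vector is determined by the earlier results.

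Let $\mathcal U$ and $\mathcal V$ be the spans of the vectors already used. By induction, the conditional law of $(I-\mathbb P_{\mathcal U})E(I-\mathbb P_{\mathcal V})$ is standard Gaussian on $\mathcal U^\perp\otimes\mathcal V^\perp$.

For a new vector $u\perp\mathcal U$, the vector $(I-\mathbb P_{\mathcal V})E'u$ is therefore standard Gaussian on $\mathcal V^\perp$. Add an independent standard Gaussian vector on $\mathcal V$, and call the sum $\xi_u$. It is standard Gaussian and independent of the history, and

$$
\tilde X'u-(BF'u+\xi_u)\in\mathcal V .
$$

In the same way, a new vector $v$ yields $\gamma_v$ with $\tilde Xv-(FB'v+\gamma_v)\in\mathcal U$. These relations give (A4). Pad each round with independent Gaussian vectors so that it contributes exactly $d$ columns. ∎

**Lemma 4.** *Let $P\succ0$ and $\Omega=D_0+D_1P^{-1}D_1$. If $P\succeq\Psi(\Omega)$, then $\mathcal R(\Omega)\le\mathcal R^*$.*

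*Proof.* Take any $\Theta\succeq0$, a unit vector $v$ and $0<\theta\le1$, and put $s=v'\Psi(\Theta)v$. We first claim that

$$
v'\Psi(\Theta/\theta)v\ge\frac{\theta s}{1-(1-\theta)s}. \tag{B2}
$$

Use the $L^2$ inner product averaged over the $m$ dates of a period, so that $v'g$ has norm one. Split its projection into a part $a$ generated by $(g,y)$ and a part $b$ generated by the noise. Then $\langle v'g,a\rangle=s$ and $\|a\|^2+\|b\|^2=s$. Cauchy–Schwarz gives $\|a\|^2\ge s^2$.

With noise covariance $\Theta/\theta$, the same filter produces $a+b/\sqrt\theta$. Its best multiple explains

$$
\frac{s^2}{\|a\|^2+\|b\|^2/\theta}=\frac{\theta s^2}{s-(1-\theta)\|a\|^2},
$$

which proves (B2). The same argument for the one-sided forecast gives

$$
\mathcal R(\Theta/\theta)\le\mathcal R(\Theta)+(1-\theta)\,\mathbb Ey_t^2. \tag{B3}
$$

The matrices $\Psi(\Omega_k)$ decrease to a limit $\Psi^*$. Let $\theta_k$ be the largest number in $(0,1]$ with $P\succeq\theta_k\Psi(\Omega_k)$. Then $\theta_k$ increases to the corresponding number $\theta$ for $\Psi^*$. By (2),

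$$
\Omega\preceq\Omega_{k+1}/\theta_k,\qquad\text{and so}\qquad P\succeq\Psi(\Omega_{k+1}/\theta_k).
$$

Suppose that $\theta<1$. Then some unit vector $v$ satisfies $v'Pv=\theta s$, where $s=v'\Psi^*v>0$. Apply (B2) with $\Theta=\Omega_{k+1}$ and $\theta_k$, and let $k\to\infty$. This yields

$$
\theta s\ge\frac{\theta s}{1-(1-\theta)s},
$$

a contradiction. Hence $\theta_k\to1$, and (B3) gives $\mathcal R(\Omega)\le\lim_k\mathcal R(\Omega_{k+1})=\mathcal R^*$. ∎
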